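## Research Article

Claude

*Autonomous unpublished manuscript*

# On the Auxiliary Principle for Monotone Equilibrium Problems in Finite Dimensions: The Exact Growth Condition on the Parameters

We determine when the auxiliary principle converges for monotone equilibrium problems on compact convex subsets of $\mathbb R^d$, under the usual convexity and semicontinuity assumptions. The auxiliary operator $T$ is linear and strongly positive, and the parameters $\rho_k$ are nondecreasing. If $T$ is not symmetric and $d\ge 3$, the iterates converge for every such problem if and only if there is an integer $p$ with $\rho_{k+p}\ge 2\rho_k$ for all $k$. For nonsymmetric $T$ and $d=2$, the exact condition is $\rho_k\to\infty$. For $d\ge2$ and every $T$, including the identity, the doubling condition is necessary and sufficient for all these sequences to have finite length. Its sufficiency extends to bounded sequences generated by nonlinear auxiliary operators that change at each step, provided that these are uniformly strongly monotone and uniformly Lipschitz continuous. For solvable problems on unbounded sets, we give a sufficient geometric growth ratio that is independent of the dimension and optimal up to a logarithmic factor.

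## 1. Introduction and Statement of the Problem

Fix a nonempty closed convex set $K\subset\mathbb R^d$ and a bifunction $F:K\times K\to\mathbb R$. The equilibrium problem attached to these data is

$$
\text{(EP)}\qquad \text{find } x^*\in K \text{ with } F(x^*,y)\ge 0\quad\forall y\in K. \tag{1.1}
$$

Its monotone instances include convex programs, convex-concave games, and monotone variational inequalities [1]. The proximal point method [2, 3] and the auxiliary principle [4] replace (EP) by a sequence of regularized problems. Given a strongly positive linear operator $T$ and parameters $\rho_k>0$, one computes $x_{k+1}\in K$ from

$$
\rho_kF(x_{k+1},y)+\langle T(y-x_{k+1}),x_{k+1}-x_k\rangle\ge0\quad\forall y\in K. \tag{1.2}
$$

When $T$ is symmetric, the distance to each solution decreases in the norm defined by $T$. The usual extensions of the method are designed to preserve an estimate of this kind. Changes of metric are subjected to summability conditions [5, 6]. Relative errors are either summable [2] or repaired by a projection step [7]. Nonsymmetric auxiliary operators are combined with a cocoercivity-type hypothesis [8] or with a projection step [9, 10].

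Mahdioui and Chadli [11] took another route in their study of systems of mixed equilibrium problems. They use no correction step, do not assume that $T$ is symmetric, and let $\rho_k$ increase to infinity. Their convergence theorem requires strongly monotone bifunctions, which make the iteration eventually contractive. This raises the question of whether growth of the parameters can compensate for the lack of symmetry when $F$ is only monotone. In that case the solution need not be unique, the distance to a solution may increase, and there is no objective function to decrease.

We answer this question in finite dimensions, for nondecreasing parameters. The decisive condition is

$$
\text{(G)}\qquad \text{there is an integer } p\ge1 \text{ such that } \rho_{k+p}\ge2\rho_k\quad\forall k\ge0. \tag{1.3}
$$

For every nonsymmetric $T$ in dimension $d\ge3$, iteration (1.2) converges for all monotone problems on compact convex sets exactly when (G) holds. Thus $\rho_k=1.001^k$ always works on such sets, whereas $\rho_k=(k+1)^{100}$ and $\rho_k=\exp(k/\log(k+3))$ can fail, however small the skew part of $T$ is. In the plane, $\rho_k\to\infty$ is enough. We also show that (G) characterizes finite length of the iterates for $d\ge2$, even for the classical proximal point method. These statements form Theorem 3.10.

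The sufficiency of (G) for bounded sequences is proved for a wider scheme. Write $v_k=x_{k+1}-x_k$ and $\ell_k=\|v_k\|$. We require only that

$$
\rho_kF(x_{k+1},y)+\langle w_k,y-x_{k+1}\rangle\ge0\quad\forall y\in K \tag{1.4}
$$

for some vectors $w_k$ satisfying, with fixed $\delta>0$ and $\kappa\ge1$,

$$
\langle w_k,v_k\rangle\ge\delta\ell_k^2,\qquad \|w_k\|\le\kappa\delta\ell_k. \tag{1.5}
$$

### 1.1. Some Particular Cases

1. The choice $w_k=T^*v_k$ gives (1.2). This is Algorithm 3.4 of [11] for one equation without coupling terms.
2. One may take $w_k=T_k(x_{k+1})-T_k(x_k)$, where each mapping $T_k$ is $\delta$-strongly monotone and $\kappa\delta$-Lipschitz continuous. This covers variable metric methods with no relation between successive metrics.
3. If $w_k=v_k-e_k$ and $\|e_k\|\le\sigma\ell_k$ with $\sigma<1$, we obtain the proximal point method with a constant relative error and no correction step.
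4. A system of equilibrium problems on $K_1\times K_2$ is covered when the sum of its bifunctions satisfies Definition 2.1 below and the coupling terms are evaluated at the new iterate.

Section 2 collects the preliminary material, including a geometric inequality on which the proof rests. Section 3 contains the convergence theorems, the counterexamples, and the resulting characterization. Section 4 compares the results with earlier work and records their limitations.

## 2. Preliminaries

Norms and inner products are Euclidean, $\operatorname{co}$ denotes the convex hull, and $r_+=\max\{r,0\}$. The solution set of (EP) is denoted by $S$. The length of a sequence $\{x_k\}$ is $\sum_k\|x_{k+1}-x_k\|$. Throughout the paper, $\{\rho_k\}_{k\ge0}$ is positive and nondecreasing.

*Definition 2.1.* A bifunction $F$ satisfies (H) if

- (i) $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$ for all $x,y\in K$;
- (ii) each $F(\cdot,y)$ is upper semicontinuous on line segments in $K$;
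- (iii) each $F(x,\cdot)$ is convex and lower semicontinuous.

*Definition 2.2.* A linear operator $T$ is strongly positive if $\langle Tx,x\rangle\ge\delta\|x\|^2$ for some $\delta>0$ and all $x$.

The next facts are standard; see [1] and [11, Lemmas 2.9 and 2.13, Theorem 3.2].

**Lemma 2.3.** *Let $F$ satisfy (H). A point $x^*\in K$ belongs to $S$ if and only if $F(y,x^*)\le0$ for all $y\in K$. The set $S$ is closed and convex, and it is nonempty if $K$ is compact. If $T$ is strongly positive, then (1.2) determines a unique $x_{k+1}\in K$.*

When (G) fails, the parameters can be rescaled so that many small steps add up to an arbitrarily long time.

**Lemma 2.4.** *Suppose that (G) fails. For every integer $n\ge0$ and all $\eta,H,\bar\omega>0$, there are $m>n$ and $\omega\in(0,\bar\omega]$ such that*

$$
\omega\rho_k\le\eta\quad(0\le k<m),\qquad \omega\sum_{k=n}^{m-1}\rho_k= H. \tag{2.1}
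$$

*Proof.* For each integer $p>2n$, there is $i$ with $\rho_{i+p}<2\rho_i$. Put $m=i+p+1$ and $\Sigma=\sum_{k=n}^{m-1}\rho_k$. Then $\Sigma\ge(p-n)\rho_i\ge p\rho_{m-1}/4$. The number $\omega=H/\Sigma$ satisfies $\omega\rho_0\le\omega\rho_{m-1}\le4H/p$. It suffices to take $p$ large. $\square$

The following lemma is the geometric part of the argument. The polynomial dependence of $\gamma$ on $\alpha$ will be essential.

**Lemma 2.5.** *For each integer $d\ge0$, there are $c_d\in(0,1]$ and $e_d\ge1$ with the following property. Let $\alpha\in(0,1]$ and $\gamma=c_d\alpha^{e_d}$. Let $y_1,\dots,y_N\in\mathbb R^d$, let $\lambda_1,\dots,\lambda_N>0$ have sum $L$, and let $h_1,\dots,h_N$ be affine $1$-Lipschitz functions. Assume that*

- (i) *$\|y_{k+1}-y_k\|\le\lambda_k$ for $k<N$, and $0\le h_k(y_k)\le\lambda_k$ for $k\le N$;*
- (ii) *$\sum_kh_k(y_k)\ge\alpha L$;*
- (iii) *$h_k(y_m)\le\gamma(\lambda_k+\dots+\lambda_{m-1})$ whenever $k<m$.*

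*Then $h_k(y_j)\ge\gamma L$ for some $j,k$.*

*Proof.* We use induction on $d$. For $d=0$, take $\gamma=\alpha/2$. All points coincide, so (iii) gives $h_k(y_k)\le\gamma\lambda_k$ for $k<N$. By (ii), $h_N(y_N)\ge\gamma L$.

Let $d\ge1$, and define

$$
\nu=\frac{c_{d-1}}2\Big(\frac\alpha4\Big)^{e_{d-1}},\qquad
\beta=\frac{\alpha\nu}4,\qquad
\xi=\frac{\beta\nu}{4d},\qquad
W=\Big(\frac5\xi\Big)^d,\qquad
\gamma=\frac{\alpha\beta}{32W}. \tag{2.2}
$$

Then $\gamma$ has the required form, and $\gamma\le\alpha\beta/4\le\nu$. Write $h_k(y)=a_k+\langle n_k,y_k-y\rangle$, where $\|n_k\|\le1$. For a set $I$ of indices, let $a(I)$ and $\lambda(I)$ be the sums of the $a_k$ and of the $\lambda_k$ over $I$. Call an interval $I$ of indices *flat* if some unit vector $e$ satisfies $|\langle n_k,e\rangle|\le\nu$ for all $k\in I$.

*Step 1.* Let $I$ be a nonempty flat interval with $a(I)\ge\alpha\lambda(I)/4$. We claim that

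$$
\max_{j,k\in I}h_k(y_j)\ge\nu\lambda(I). \tag{2.3}
$$

Let $P$ be the orthogonal projection onto $e^\perp$, and define $\tilde h_k(y)=a_k+\langle Pn_k,Py_k-y\rangle$ on $e^\perp$. For $j,k\in I$,

$$
|\tilde h_k(Py_j)-h_k(y_j)|\le\nu\|y_k-y_j\|. \tag{2.4}
$$

The projected data on $I$ therefore satisfy (i), (ii) with $\alpha/4$, and (iii) with $2\nu=c_{d-1}(\alpha/4)^{e_{d-1}}$. By induction, $\tilde h_k(Py_j)\ge2\nu\lambda(I)$ for some $j,k\in I$. Now (2.4) gives (2.3).

*Step 2.* Split $\{1,\dots,N\}$ into consecutive blocks, ending each block as soon as it ceases to be flat. Only the last block can be flat, and deleting the last index of any block leaves a flat or empty interval.

Call a block $I$ *good* if $a(I)\ge\alpha\lambda(I)/2$. The other blocks contribute at most $\alpha L/2$ to the sum in (ii). Since $a_k\le\lambda_k$, the good blocks have total $\lambda$-weight at least $\alpha L/2$.

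Every good block satisfies

$$
\max_{j,k\in I}h_k(y_j)\ge\beta\lambda(I). \tag{2.5}
$$

Indeed, let $l=\max I$. If $a_l\ge\alpha\lambda(I)/4$, take $j=k=l$. Otherwise $I'=I\setminus\{l\}$ satisfies $\lambda(I')\ge a(I')\ge\alpha\lambda(I)/4$, and we apply (2.3) to $I'$.

If the last block is good and has weight at least $\alpha L/4$, then (2.5) finishes the proof. We may thus assume that the good blocks which are not flat have total weight at least $\alpha L/4$.

*Step 3.* Let $I$ be one of these blocks. Choose $j,k\in I$ attaining the maximum in (2.5), and put $q_I=y_j$ and $Q=\operatorname{co}(\{0\}\cup\{n_i:i\in I\})$.

As $I$ is not flat, the support function of $Q-Q$ is at least $\nu$ on unit vectors. Hence $Q-Q$ contains the closed ball of radius $\nu$ about $0$, and $Q$ contains a segment of length $\nu$ parallel to each coordinate axis. The Minkowski average of these $d$ segments is a cube of side $\nu/d$ contained in $Q$. Consequently, $n_k+(\beta/4)Q$ contains a point $u_I$ of the lattice $\xi\mathbb Z^d$. Write

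$$
u_I=n_k+\sum_{i\in I}t_in_i,\qquad t_i\ge0,\qquad \sum_{i\in I}t_i\le\frac\beta4,
$$

and set $H_I=h_k+\sum_{i\in I}t_ih_i$. This affine function has gradient $-u_I$. Since $h_i(q_I)\ge-\lambda(I)$ for $i\in I$,

$$
H_I(q_I)\ge\tfrac34\beta\lambda(I). \tag{2.6}
$$

*Step 4.* Since $\|u_I\|\le2$, there are at most $W$ possible values of $u_I$. We can therefore select blocks $I_1<\dots<I_r$ with the same vector $u_I$ and total weight at least $\alpha L/(4W)$. Denote their functions and points by $H_i$ and $q_i$. By (iii),

$$
H_i(q_{i+1})\le2\gamma\lambda([\min I_i,\max I_{i+1}])\qquad(i<r).
$$

Each index belongs to at most two of the intervals on the right. The $H_i$ have a common gradient, so (2.6) yields

$$
H_r(q_1)=H_r(q_r)+\sum_{i<r}\big(H_i(q_i)-H_i(q_{i+1})\big)
\ge\frac{3\alpha\beta}{16W}L-4\gamma L=2\gamma L.
$$

Finally, $H_r$ is a nonnegative combination of the $h_k$ whose coefficients sum to at most $2$. Thus $h_k(q_1)\ge\gamma L$ for some $k$. $\square$

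*Remark 2.6.* Bounding a length by adding up progress in fixed directions goes back to Manselli and Pucci [12]; see also [13] and the finite net of directions used in [14]. Those arguments rely on a pointed cone containing one side of the curve at each of its points. No such cone is assumed here, and Steps 1–3 replace it.

Our counterexamples use the following planar fields. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathbb D$ for the closed unit disc.

**Lemma 2.7.** *Let $\varepsilon>0$. Let $\mu:[0,\infty)\to[0,\infty)$ be continuous and piecewise $C^1$, with $\mu=0$ on $[0,2]$ and $|r\mu'(r)|\le1/2$. Then*

$$
B(z)=\big[(1-\varepsilon/|z|)_+-i\mu(|z|/\varepsilon)\big]z,\qquad B(0)=0, \tag{2.7}
$$

*is monotone. It is Lipschitz continuous on $\mathbb D$ with constant at most $2+\max_{[0,1/\varepsilon]}\mu$.*

*Proof.* The first term is the gradient of $g(z)=\frac12(|z|-\varepsilon)_+^2$. The Hessian of $g$ lies between $0$ and $I$ almost everywhere, and it is at least $I/2$ for $|z|>2\varepsilon$. The second term vanishes for $|z|\le2\varepsilon$. Elsewhere its derivative is the skew operator $-i\mu(|z|/\varepsilon)$ plus an operator of norm at most $1/2$. This gives the Lipschitz bound. It also shows that the locally Lipschitz mapping $B$ has a derivative with nonnegative quadratic form almost everywhere, so $B$ is monotone. $\square$

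## 3. Convergence of the Auxiliary Principle

From now on, $F$ satisfies (H).

*Algorithm 3.1.* Fix $\delta>0$, $\kappa\ge1$, and $x_0\in K$. Given $x_k$, choose any $x_{k+1}\in K$ for which (1.4) and (1.5) hold with some $w_k$.

We call the resulting sequence a *run*. Let $\theta\in[0,\pi/2)$ be an upper bound for the angles between $v_k$ and $w_k$ when $v_k\ne0$. One can always take $\cos\theta=1/\kappa$. When $\ell_k>0$, put

$$
h_k(y)=\frac{\langle w_k,x_{k+1}-y\rangle}{\kappa\delta\ell_k}. \tag{3.1}
$$

**Lemma 3.2.** *Every run has the following properties.*

(i) *For $x^*\in S$,*

$$
\langle w_k,x_{k+1}-x^*\rangle\le0,\qquad
\ell_k\le\kappa\|x_k-x^*\|,\qquad
\|x_{k+1}-x^*\|\cos\theta\le\|x_k-x^*\|. \tag{3.2}
$$

*If $\ell_k=0$ or $x_k\in S$, then the run stays at a solution from index $k$ onward.*

(ii) *If $\ell_k>0$, then $h_k$ is $1$-Lipschitz, nonpositive on $S$, and zero at $x_{k+1}$. Moreover, for all $m\ge0$,*

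$$
\frac{\ell_k}\kappa\le h_k(x_k)\le\ell_k,\qquad
h_k(x_{m+1})\le\frac{\rho_k\ell_m}{\rho_m\ell_k}\|x_{k+1}-x_{m+1}\|. \tag{3.3}
$$

(iii) *If $x_{k+1}\to x^*$ and $\ell_k/\rho_k\to0$ along a subsequence, then $x^*\in S$.*

*Proof.* (i) Since $F(x_{k+1},x^*)\le0$, the first inequality follows from (1.4). It implies $\delta\ell_k^2\le\langle w_k,x^*-x_k\rangle$, which gives the second.

For the third, let $b=x_{k+1}-x^*$; we may assume that $b$ and $v_k$ are nonzero. The angle between $b$ and $w_k$ is at least $\pi/2$, so the angle between $b$ and $v_k$ is at least $\pi/2-\theta$. Hence $\|b-v_k\|\ge\|b\|\cos\theta$.

If $\ell_k=0$, then $w_k=0$, and (1.4) gives $x_k\in S$. If $x_k\in S$, then (3.2) gives $\ell_k=0$.

(ii) By (1.4) and monotonicity,

$$
\frac{\langle w_k,x_{k+1}-x_{m+1}\rangle}{\rho_k}
\le F(x_{k+1},x_{m+1})\le-F(x_{m+1},x_{k+1})
\le\frac{\langle w_m,x_{k+1}-x_{m+1}\rangle}{\rho_m}.
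$$

All the assertions follow from this inequality, (1.5), and (i).

(iii) For $y\in K$, we have $F(y,x_{k+1})\le\langle w_k,y-x_{k+1}\rangle/\rho_k$. Pass to the lower limit and use Lemma 2.3. $\square$

**Theorem 3.3.** *Assume (G). Every bounded run has finite length and converges to a solution. There is a constant $C=C(d,\kappa,p)$ such that every bounded run satisfies*

$$
\sum_{k\ge n}\|x_{k+1}-x_k\|\le C\sup_{k\ge n}\operatorname{dist}(x_k,S)\qquad(n\ge0). \tag{3.4}
$$

*Proof.* We first prove, for any run, that

$$
L:=\sum_{k=n}^{N-1}\ell_k\le C\max_{n\le j,k<N}h_k(x_j) \tag{3.5}
$$

whenever $n<N$ and $\ell_n,\dots,\ell_{N-1}$ are positive.

Put $\chi=2^{-1/(2p)}$. By (G), $\rho_k/\rho_m\le2\chi^{2(m-k)}$ for $m\ge k$. Choose an integer $D\ge2$ such that

$$
2\chi^{D-1}\le\gamma,\qquad\text{where}\quad
\alpha=\frac{1-\chi}{\kappa D},\quad \gamma=c_d\alpha^{e_d}. \tag{3.6}
$$

This is possible because the left side decreases exponentially in $D$, while $\gamma$ decreases polynomially.

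Call $k\in[n,N)$ a *peak* if $\chi^m\ell_m\le\chi^k\ell_k$ for all $m\in[k,N)$. For a peak $k$, (3.3) gives

$$
h_k(x_{m+1})\le2\chi^{m-k}\|x_{k+1}-x_{m+1}\|\qquad(k<m<N). \tag{3.7}
$$

Given $j\in[n,N)$, an index $k$ that maximizes $\chi^k\ell_k$ on $[j,N)$ is a peak, and $\ell_j\le\chi^{k-j}\ell_k$. Summing over $j$, we obtain

$$
(1-\chi)L\le\sum_{k\text{ peak}}\ell_k.
$$

Consequently, the peaks $k_1<\dots<k_r$ in some residue class modulo $D$ satisfy $\sum_i\ell_{k_i}\ge(1-\chi)L/D$.

Set $k_{r+1}=N$. We apply Lemma 2.5 to the points $y_i=x_{k_i}$, the functions $h_{k_i}$, and the weights $\lambda_i=\sum_{k_i\le j<k_{i+1}}\ell_j$. Condition (i) follows from (3.3). Condition (ii) holds because

$$
\sum_i\lambda_i\ge\sum_ih_{k_i}(y_i)\ge\alpha L\ge\alpha\sum_i\lambda_i.
$$

For $i<j$, use (3.7) with $k=k_i$ and $m=k_j-1\ge k_i+D-1$. Together with (3.6), it gives

$$
h_{k_i}(y_j)\le\gamma(\lambda_i+\dots+\lambda_{j-1}),
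$$

which is (iii). The lemma provides a value $h_{k_i}(y_j)\ge\gamma\sum_l\lambda_l\ge\gamma\alpha L$. This proves (3.5) with $C=1/(\alpha\gamma)$.

Now let the run be bounded. Since $h_k(x_j)\le\|x_j-x_{k+1}\|$, inequality (3.5) bounds its length. If a step vanishes, we apply (3.5) only up to that step, since the run is constant afterward. The limit belongs to $S$ by Lemma 3.2(iii). Finally, $h_k(x_j)\le\operatorname{dist}(x_j,S)$ gives (3.4). $\square$

We next remove the assumption that the run is bounded.

**Theorem 3.4.** *Assume (G) and $S\ne\emptyset$. Every run either has finite length and converges to a solution, or satisfies*

$$
\liminf_{k\to\infty}\frac{\|x_k\|}{\rho_k}>0. \tag{3.8}
$$

*The first alternative holds whenever $\sup_k\rho_k(\cos\theta)^k=\infty$.*

*Proof.* As $\rho_k\to\infty$, we may translate so that $0\in S$. Suppose that (3.8) fails. By Theorem 3.3, it suffices to prove boundedness, and we may assume that every $\ell_k$ is positive. The set

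$$
E=\{y\in\mathbb R^d:h_k(y)\le0\text{ for all }k\}
$$

contains $0$, and $h_k\le\operatorname{dist}(\cdot,E)$ for every $k$.

Let $C$ be the constant in (3.5). We claim that there are $\eta,B>0$ such that

$$
\frac{\ell_m}{\rho_m}\le\eta\quad\Longrightarrow\quad
\operatorname{dist}(x_{m+1},E)\le\frac{\|x_{m+1}\|}{2C}+B. \tag{3.9}
$$

Otherwise, along a subsequence, $\ell_m/\rho_m\to0$, $\|x_{m+1}\|\to\infty$, and $\operatorname{dist}(x_{m+1},E)>\|x_{m+1}\|/(2C)$. We may also assume that $x_{m+1}/\|x_{m+1}\|\to e$. Fix $k$, divide the last inequality of (3.3) by $\|x_{m+1}\|$, and pass to the limit. We obtain $\langle\nabla h_k,e\rangle\le0$. Since $k$ is arbitrary, $E$ contains the ray $\mathbb R_+e$. Hence $\operatorname{dist}(x_{m+1},E)=o(\|x_{m+1}\|)$ along the subsequence, a contradiction.

Since (3.8) fails, we can choose $n$ such that $R:=2\kappa\|x_n\|+2CB$ satisfies $\kappa R\le\eta\rho_n$. We prove that $\|x_j\|\le R$ for all $j\ge n$. This holds for $j=n$ and $j=n+1$, because $\|x_{n+1}\|\le\kappa\|x_n\|$.

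Suppose that it holds for $n\le j<N$, where $N\ge n+2$. Then $\ell_m\le\kappa R\le\eta\rho_m$ for $n\le m<N$. By (3.9), and by (3.5) started at $n+1$,

$$
\|x_N\|\le\|x_{n+1}\|+C\Big(\frac R{2C}+B\Big)\le R.
$$

Thus the run is bounded. The last assertion follows from $\|x_k\|(\cos\theta)^k\le\|x_0\|$. $\square$

**Corollary 3.5.** *Let $A$ be a maximal monotone operator on $\mathbb R^d$ with a zero, and let $0\le\sigma<1$. Suppose that*

$$
e_k\in\rho_kA(x_{k+1})+x_{k+1}-x_k,\qquad \|e_k\|\le\sigma\|x_{k+1}-x_k\|. \tag{3.10}
$$

*If $\rho_{k+1}\ge q\rho_k$ for all $k$, where $q>1/\sqrt{1-\sigma^2}$, then $\{x_k\}$ has finite length and converges to a zero of $A$.*

*Proof.* The vectors $w_k=v_k-e_k$ satisfy (1.5) with $\delta=1-\sigma$ and $\kappa=(1+\sigma)/(1-\sigma)$, and we may take $\theta=\arcsin\sigma$. We have $-w_k/\rho_k\in A(x_{k+1})$. Monotonicity and closedness of the graph of $A$ give all the conclusions of Lemma 3.2 with $S=A^{-1}(0)$. The proofs of Theorems 3.3 and 3.4 use $F$ only through that lemma, so they apply. $\square$

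In the plane, bounded runs converge under a weaker assumption than (G).

**Proposition 3.6.** *If $d=2$ and $\rho_k\to\infty$, every bounded run converges to a solution.*

*Proof.* By Lemma 3.2, all cluster points belong to $S$. Thus $d_k:=\operatorname{dist}(x_k,S)\to0$ and $\ell_k\le\kappa d_k\to0$, so the cluster set is connected.

Suppose that the run does not converge. Its cluster set is then uncountable, and no iterate belongs to $S$. The normal cones of $S$ at distinct points have disjoint interiors, so only countably many have nonempty interior. We can therefore choose a cluster point $x^*$ whose normal cone $N_S(x^*)$ is contained in a line. With $P_S$ the projection onto $S$, put

$$
n_k=\frac{x_{k+1}-P_Sx_{k+1}}{d_{k+1}},\qquad n_k'=-\frac{w_k}{\|w_k\|}.
$$

By (3.2), $\langle n_k,n_k'\rangle\ge0$. Along any subsequence with $x_k\to x^*$, we also have $x_{k+1}\to x^*$, and all limits of $n_k$ and $n_k'$ lie in $N_S(x^*)$. Two unit vectors on one line with nonnegative inner product are equal. Hence there is $r>0$ such that $\|n_k-n_k'\|\le1/(2\kappa)$ whenever $\|x_k-x^*\|\le r$.

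The vector $n_k$ is a subgradient of $\operatorname{dist}(\cdot,S)$ at $x_{k+1}$. For the indices just described, it follows that

$$
d_k-d_{k+1}\ge-\langle n_k,v_k\rangle\ge\frac{\ell_k}{2\kappa}.
$$

Choose $m$ with $\|x_m-x^*\|\le r/(2\kappa+1)$. By induction, the run stays within distance $r$ of $x^*$ after index $m$, and its remaining length is at most $2\kappa d_m$. It therefore converges, a contradiction. $\square$

We turn to necessity. Fix a strongly positive linear operator $T$ on $\mathbb R^d$, with $d\ge2$. A *test sequence* is a sequence generated by (1.2) from some $x_0\in K$, where $K$ is compact and convex and $F$ satisfies (H). Every test sequence is a bounded run.

Choose a basis that is orthonormal for the symmetric part of $T$ and puts its skew part in real normal form. Order the basis so that a nonzero skew block, if there is one, comes first. On the span of the first three vectors, identified with $\mathbb C\times\mathbb R$, we can arrange that

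$$
\langle T(z',s'),(z,s)\rangle=\operatorname{Re}\big(tz\overline{z'}\big)+ss',\qquad t=1+i\tau. \tag{3.11}
$$

Here $\tau>0$ if $T$ is not symmetric, and $\tau=0$ otherwise. When $d=2$, the variable $s$ is absent. Convergence and finiteness of length are unaffected by this change of coordinates, and we use the Euclidean structure of the new coordinates below.

Our examples have $K=\mathbb D\times J$, where $J=[-1,1]$ or $J=\{0\}$, and start at $(z_0,s_0)=(1,0)$. They are variational inequalities with

$$
F(x,y)=\langle A(x),y-x\rangle,\qquad A(z,s)=\big((a-ib)z,\,-c\big),
$$

where $a,b,c$ are real functions of $(|z|,s)$ and $A$ is monotone and Lipschitz continuous. Write $r_k=|z_k|$, and evaluate $a,b,c$ at $(r_{k+1},s_{k+1})$. Iteration (1.2) becomes

$$
z_k=z_{k+1}\Big(1+\frac{\rho_k(a-ib)+\lambda_k}{t}\Big),\qquad
s_{k+1}=P_J(s_k+\rho_kc), \tag{3.12}
$$

where $\lambda_k\ge0$, and $\lambda_k=0$ unless $r_{k+1}=1$. In particular, every $r_k$ is positive. When $\lambda_k=0$,

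$$
r_k^2=r_{k+1}^2\Big(1+\frac{2\rho_k(a-\tau b)+\rho_k^2(a^2+b^2)}{|t|^2}\Big). \tag{3.13}
$$

**Proposition 3.7.** *Suppose that $T$ is not symmetric and that (G) fails. There is a test sequence of infinite length. If $d\ge3$, or if $\{\rho_k\}$ is bounded, there is a test sequence that does not converge.*

*Proof.* Suppose first that $\{\rho_k\}$ is bounded. Take $J=\{0\}$, $a=c=0$, and a constant $b>0$ with $b\sup_k\rho_k\le\tau$. If $r_{k+1}<1$, then (3.13) gives $r_k\le r_{k+1}$. Hence $r_k=1$ for every $k$. No point of the unit circle is a solution, because $A$ is nonzero and tangential there. By Lemma 3.2(iii), the sequence does not converge.

Suppose now that $\rho_k\to\infty$. We place a sequence of annular barriers around the axis $z=0$. Each barrier holds the iterates long enough for $s_k$ to be driven to an endpoint of $J$, and successive barriers use opposite endpoints.

*Step 1: the operator.* Put

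$$
M=5/\tau,\qquad R=2e^{2M},\qquad \Lambda=2Re^{2M},\qquad \varepsilon_j=(2\Lambda)^{-j}\quad(j\ge0).
$$

Let $\mu$ be the continuous function that vanishes outside $[2,\Lambda]$, equals $M$ on $[R,2R]$, and is affine in $\log r$ on $[2,R]$ and on $[2R,\Lambda]$. It satisfies the hypotheses of Lemma 2.7. For $j\ge1$, the function $\mu(\cdot/\varepsilon_j)$ is supported in $[2\varepsilon_j,\varepsilon_{j-1}/2]$. These intervals are disjoint.

Set $\omega_0=1$ and $n_1=0$. Given $\omega_{j-1}$ and $n_j$, Lemma 2.4 provides $0<\omega_j\le\omega_{j-1}/10$ and $m_j>n_j$ such that

$$
\omega_j\rho_k\le(4+M)^{-2}\quad(k<m_j),\qquad
\omega_j\sum_{k=n_j}^{m_j-1}\rho_k=\frac{2|t|^2}{\varepsilon_{j-1}}+\frac8{\varepsilon_j^2}. \tag{3.14}
$$

Then choose $n_{j+1}\ge m_j$ with

$$
\rho_{n_{j+1}}\omega_j\varepsilon_j>2|t|. \tag{3.15}
$$

Write $\sigma_j=(-1)^j$, and define

$$
a=\sum_{j\ge1}\omega_j(2+\sigma_js)\Big(1-\frac{\varepsilon_j}r\Big)_+,\quad
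b=\sum_{j\ge1}\omega_j\mu\Big(\frac r{\varepsilon_j}\Big),\quad
c=\sum_{j\ge1}\frac{\omega_j\sigma_j}2(r-\varepsilon_j)_+^2. \tag{3.16}
$$

Let $B_j$ be the field (2.7) with $\varepsilon=\varepsilon_j$, and let $g_j(z)=\frac12(|z|-\varepsilon_j)_+^2$. The $j$th term of $A$ is $\omega_j$ times

$$
(B_j(z),0)+\big((1+\sigma_js)\nabla g_j(z),\,-\sigma_jg_j(z)\big).
$$

The second summand is the saddle operator of $(1+\sigma_js)g_j(z)$. On $K$, this function is convex in $z$ and affine in $s$. Both summands are therefore monotone, and their Lipschitz constants on $K$ are bounded independently of $j$. Thus $A$ is monotone and Lipschitz continuous.

At $r=1$ we have $a>0$ and $b=0$, so $r_{k+1}=1$ would imply $r_k>1$ in (3.12). Hence $\lambda_k=0$ for all $k$. Since $\sum_{l>j}\omega_l\le\omega_j/9$, we also have

$$
\begin{aligned}
&a\ge\omega_j/2 &&\text{if } r\ge2\varepsilon_j,\\
&0\le a\le4\omega_j,\quad 0\le b\le M\omega_j &&\text{if } r\le\varepsilon_{j-1},\\
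&\sigma_jc\ge\omega_jr^2\big(\tfrac18-\tfrac1{18}\big)\ge\omega_j\varepsilon_j^2/4 &&\text{if } 2\varepsilon_j\le r\le\varepsilon_{j-1}.
\end{aligned} \tag{3.17}
$$

*Step 2: the barrier.* We claim that

$$
r_k\ge2R\varepsilon_j\qquad(0\le k\le m_j). \tag{3.18}
$$

If not, there is $k<m_j$ with $r_k\ge2R\varepsilon_j>r_{k+1}$. By (3.12), (3.14), and (3.17),

$$
r_k\le r_{k+1}\big(1+(4+M)\omega_j\rho_k\big)\le2r_{k+1}.
$$

Thus $r_{k+1}\in[R\varepsilon_j,2R\varepsilon_j]$, where $\tau b=5\omega_j$. The numerator in (3.13) is at most

$$
-2\omega_j\rho_k+(16+M^2)(\omega_j\rho_k)^2<0.
$$

This gives $r_k<r_{k+1}$, a contradiction.

It follows that $|z_{k+1}-z_k|\ge\rho_kar_{k+1}/|t|\ge\omega_j\rho_k\varepsilon_j/|t|$ for $k<m_j$. By (3.14), the length is at least $8/(|t|\varepsilon_j)$ for every $j$. It is therefore infinite for either choice of $J$.

*Step 3: the drift.* Let $d\ge3$ and $J=[-1,1]$. For $k\ge n_j$, we have $r_{k+1}<2\varepsilon_{j-1}$. This is clear for $j=1$. For $j\ge2$, the opposite inequality would give

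$$
2|t|\ge|t|\,|z_k-z_{k+1}|\ge\rho_kar_{k+1}\ge\rho_k\omega_{j-1}\varepsilon_{j-1},
$$

contrary to (3.15).

If $k\ge n_j$ and $r_{k+1}>\varepsilon_{j-1}$, we consequently have $b=0$. Then (3.12) yields

$$
r_k-r_{k+1}\ge\frac{\rho_kar_{k+1}}{|t|^2}\ge\frac{\omega_j\rho_k\varepsilon_{j-1}}{2|t|^2}.
$$

In particular $r_k>\varepsilon_{j-1}$. Such indices in $[n_j,m_j)$ therefore form an initial segment, and the sum of $\omega_j\rho_k$ over them is at most $2|t|^2/\varepsilon_{j-1}$.

On the remaining indices of $[n_j,m_j)$, the sum of $\omega_j\rho_k$ is at least $8/\varepsilon_j^2$. There we have $2\varepsilon_j\le r_{k+1}\le\varepsilon_{j-1}$ by (3.18), so

$$
\sigma_js_{k+1}\ge\min\big\{1,\ \sigma_js_k+\omega_j\rho_k\varepsilon_j^2/4\big\}.
$$

These increments add up to at least $2$. Hence $s_{m_j}=(-1)^j$ for every $j$, and the sequence does not converge. $\square$

**Proposition 3.8.** *If $T$ is symmetric and (G) fails, there is a test sequence of infinite length.*

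*Proof.* Here $t=1$. Take $J=\{0\}$, $c=0$, and $\mu(r)=\frac12\log\max\{1,r/2\}$. Set $\varepsilon_0=\omega_0=1$. For $j\ge1$, choose $\varepsilon_j>0$ so small that

$$
\mu\big(\varepsilon_{j-1}/(8\varepsilon_j)\big)\ge1/\varepsilon_{j-1}.
$$

Then $16\varepsilon_j<\varepsilon_{j-1}$ and $M_j:=\mu(1/\varepsilon_j)\ge1$. By Lemma 2.4, choose $\omega_j>0$ and $m_j$ such that

$$
\omega_jM_j\le\frac{\omega_{j-1}}2,\qquad
\omega_j\rho_k\le\frac{\varepsilon_{j-1}}{4M_j}\quad(k<m_j),\qquad
\omega_j\sum_{k<m_j}\rho_k=\frac8{\varepsilon_{j-1}}. \tag{3.19}
$$

Let $a=\sum_{j\ge1}\omega_j(1-\varepsilon_j/r)_+$ and $b=\sum_{j\ge1}\omega_j\mu(r/\varepsilon_j)$. By Lemma 2.7, $A$ is monotone and Lipschitz continuous on $\mathbb D$. For $r\le\varepsilon_{j-1}$, we have $a\le2\omega_j$ and $b\le2M_j\omega_j$.

Since $a>0$ for $r>0$, equation (3.12) shows that the radii decrease strictly and that $\lambda_k=0$. While $r_{k+1}>\varepsilon_{j-1}/4$, we have

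$$
r_k-r_{k+1}\ge\rho_kar_{k+1}\ge\omega_j\rho_k\varepsilon_{j-1}/8.
$$

By (3.19), it follows that $r_{m_j}\le\varepsilon_{j-1}/4$. Thus

$$
I_j=\{k:r_{k+1}<\varepsilon_{j-1},\ r_k>\varepsilon_{j-1}/4\}
$$

is contained in $[0,m_j)$, and the radius decreases by at least $3\varepsilon_{j-1}/4$ over these steps.

For $k\in I_j$, both $\rho_ka$ and $\rho_kb$ are at most $\varepsilon_{j-1}/2$. Hence $r_k\le2r_{k+1}$ and $r_{k+1}\in(\varepsilon_{j-1}/8,\varepsilon_{j-1})$. This shows that the sets $I_j$ are disjoint. It also gives $b\ge\omega_j/\varepsilon_{j-1}$, and so $a\le2\varepsilon_{j-1}b$. Therefore

$$
r_k-r_{k+1}\le r_{k+1}(\rho_ka+\rho_k^2b^2)
\le3\varepsilon_{j-1}\rho_kbr_{k+1}\le3\varepsilon_{j-1}|z_{k+1}-z_k|.
$$

Each $I_j$ contributes at least $1/4$ to the length. $\square$

We can now state the characterization.

**Theorem 3.10.** *Let $d\ge2$, let $T$ be a strongly positive linear operator on $\mathbb R^d$, and let $\{\rho_k\}$ be positive and nondecreasing. Consider all sequences generated by (1.2), over all nonempty compact convex sets $K$, all bifunctions satisfying (H), and all starting points in $K$.*

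- (a) *All these sequences have finite length if and only if (G) holds.*
- (b) *If $T$ is not symmetric and $d\ge3$, all these sequences converge if and only if (G) holds.*
- (c) *If $T$ is not symmetric and $d=2$, all these sequences converge if and only if $\rho_k\to\infty$.*

*Every limit solves (EP). The equivalences remain true if only variational inequalities with monotone Lipschitz continuous mappings are considered.*

*Proof.* Sufficiency follows from Theorem 3.3 and Proposition 3.6. Necessity follows from Propositions 3.7 and 3.8, whose examples are variational inequalities of the stated kind. Limits are solutions by Lemma 3.2(iii). $\square$

For $\rho_k=q^k$, Theorem 3.4 gives convergence for solvable problems on unbounded sets when $q>1/\cos\theta$. This threshold is optimal up to a logarithmic factor.

**Proposition 3.11.** *There is an absolute constant $C_0$ with the following property. For every $q>1$, there are a rotation $T$ of $\mathbb R^2$ through an angle of size $\theta<\pi/2$, with $1/\cos\theta\le C_0q\log(2q)$, and a solvable problem satisfying (H) on $K=\mathbb R^2$, such that (1.2) with $\rho_k=q^k$ generates an unbounded sequence.*

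*Proof.* Let $M\ge2$ be the least integer with $2^M\ge2\pi qM$. Then $M=O(\log(2q))$. Put $\zeta=2qe^{i\pi/M}$ and $\phi=\arg(1-1/\zeta)\in(0,\pi/2)$. We have

$$
\phi\ge\sin\phi=\frac{\sin(\pi/M)}{|\zeta-1|}\ge\frac1{2qM}\ge\pi2^{-M}.
$$

Set $\theta=(\pi-\phi)/2$, and let $T^*$ be multiplication by $e^{i\theta}$. Then $1/\cos\theta\le\pi/\phi\le2\pi qM$.

Define $x_k=\zeta^k$ and, for $k\ge1$,

$$
u_k=\frac{e^{i\theta}(x_{k-1}-x_k)}{q^{k-1}}=c\,(\zeta/q)^k,
\qquad c=-qe^{i\theta}(1-1/\zeta).
$$

Since $\arg c=-\pi/2+\phi/2$, we have $\langle u_k,x_k\rangle>0$. For $1\le m<k$, the number $\langle u_k-u_{k-m},x_k-x_{k-m}\rangle$ is a positive multiple of $\operatorname{Re}(c\,\Pi_m)$, where

$$
\Pi_m=\big(1-(q/\zeta)^m\big)\big(1-\overline\zeta^{\,-m}\big).
$$

Directly from this formula,

$$
|\arg\Pi_m|\le2\arcsin(2^{-m})\le\pi2^{-m},\qquad
\operatorname{Im}\Pi_m=\big(2^{-m}-(2q)^{-m}\big)\sin(m\pi/M).
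$$

Thus $\arg\Pi_m\in[0,\pi/2]$ for $m\le M$, and $|\arg\Pi_m|\le\phi/2$ for $m>M$. In both cases $\operatorname{Re}(c\,\Pi_m)\ge0$. The set $\{(0,0)\}\cup\{(x_k,u_k):k\ge1\}$ is therefore monotone.

Extend it to a maximal monotone operator $A$. In finite dimensions, such an operator has a closed graph and is defined and locally bounded on the interior of the convex hull of its domain [16, Chapter 12]. The convex hull of the points $x_k$, $k\ge1$, is the whole plane. Hence

$$
F(x,y)=\max_{u\in A(x)}\langle u,y-x\rangle
$$

satisfies (H) on $\mathbb R^2$. The point $0$ is a solution, and the unbounded sequence $\{x_k\}$ satisfies (1.2). $\square$

## 4. Commentaries

We close by placing these results among the earlier ones.

1. Theorem 3.5 of [11] allows any increasing parameters tending to infinity and assumes strong monotonicity. Proposition 3.7 shows that strong monotonicity cannot simply be deleted, even for one uncoupled equation in $\mathbb R^3$. Theorem 3.10 gives the exact replacement on compact convex sets in finite dimensions. We do not treat the explicitly evaluated set-valued coupling of [11].

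2. Theorems 3.3 and 3.4 and Corollary 3.5 use geometric growth of the parameters in place of the summability conditions of [2, 5, 6], the correction steps of [7, 9, 10], and the additional hypothesis on the operator in [8]. For example, doubling the parameter at each step permits any constant relative error $\sigma<\sqrt3/2$. No uniqueness of the solution or error bound is assumed.

3. For convex minimization in $\mathbb R^d$, bounded proximal sequences with $T=I$ have finite length for arbitrary parameters, because they are self-contracted [13, 15]. Theorem 3.10(a) identifies the nondecreasing parameter sequences for which finite length extends to all monotone equilibrium problems on compact convex sets. To our knowledge, this characterization is new even for $T=I$.

4. The length estimate does not extend to Hilbert spaces. On $\ell^2$, take $T=I$, $\rho_k=2^k$, $A=\operatorname{diag}(2^{-j})_{j\ge0}$, and $x_0=(1/(j+1))_{j\ge0}$. The sequence is bounded. Its $k$th coordinate at time $k$ is at least $1/(e(k+1))$ and is halved in the next step, so its length is infinite.

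5. The constant in (3.4) grows very rapidly with $d$ in our proof, and we have not tried to optimize it. For unbounded feasible sets, we leave open the logarithmic gap between Theorem 3.4 and Proposition 3.11.
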